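# Working Sets of Nearly Active Constraints Can Force Interior-Point Methods onto Simplex Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-reduced interior-point methods (IPMs) solve a linear program (LP) with $m$ variables and $n$ inequality constraints by forming the normal equations from only $k$ constraints. We bound from below the number of iterations that this can cost. We consider dual-feasible affine-scaling and predictor-corrector steps with $k>m\ge 3$. Multipliers, centering and step lengths are free, subject to bounds fixed before the LP is given. From any rational simple polytope of dimension $m-1$ with at most $n-k$ facets and a generic objective, we construct a nondegenerate LP of polynomial size. On it, every such method that selects the $k$ smallest slacks needs at least as many iterations as the shortest monotone edge path from the lowest to the highest vertex of the polytope, even when started at the analytic center. A polynomial iteration bound, even with $k=\lfloor n/2\rfloor$, would therefore prove a weakly polynomial Hirsch bound. Unconditionally, more than $(n-k-m)/2$ iterations can be necessary, also when the slacks are ranked only approximately. This second bound covers the dual-feasible redPDAS and redMPC algorithms of Nicholls with their largest-ratio rule. For fixed $m$, an unreduced barrier method reaches the same accuracy on these examples in $O(\sqrt n\log n)$ iterations.

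# Chapter 1. Introduction

The simplex method moves along edges, so no pivot rule can do better than the shortest monotone path to the optimum. Whether short paths always exist is a long-standing question. The general bounds on polytope diameters are quasi-polynomial [8], [10] or polynomial in the largest subdeterminant [3]. To our knowledge, no bound polynomial in the encoding length is known. We call such a bound a *weakly polynomial Hirsch bound*.

IPMs avoid this question by crossing the interior. Their price is the matrix $AD^2A^T$, which takes $\Theta(m^2n)$ operations to form. Constraint reduction uses only the columns in a working set $Q$ of size $k$ and lowers this count to $\Theta(m^2k)$.

Dantzig and Ye [4] built up a working set by adding blocking constraints. Den Hertog et al. [7] and Park and O'Leary [13] obtained polynomial complexity with adaptive sets, which are allowed to grow to the full constraint set. Tits et al. [16] and Winternitz et al. [17] proved global and local quadratic convergence with a fixed number of most nearly active constraints, and Laiu and Tits [9] treated quadratic programs. Nicholls [12] selects the largest ratios $x_j/s_j$ and presents infeasible and dual-feasible versions of two algorithms, redPDAS and redMPC. That thesis asks which ratios $k/n$ are most efficient (Section 2.2.3). It also reports an unsuccessful attempt to prove polynomial complexity for a reduced predictor-corrector method (Appendix B).

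In this paper, we show how far the dual-feasible algorithms can be improved by changing their multipliers, centering, step lengths or working set size. For the class of methods defined in Section 2.2, we prove three results.

1. With the $k$ smallest slacks as working set, the iterates can be forced along a monotone edge path of any prescribed simple polytope of dimension $m-1$ with at most $n-k$ facets (Theorem 4.1). Polynomial complexity with $k\le n-n^\beta$, for a fixed $\beta>0$, thus implies a weakly polynomial Hirsch bound.
2. From a suitable start, the class can follow a shortest monotone path with polynomial overhead (Proposition 4.1). A superpolynomial lower bound of the same form would therefore require superpolynomial monotone distances.
3. More than $(n-k-m)/2$ iterations can be necessary, even under approximate selection (Theorem 4.2). This includes the dual-feasible algorithms of [12] with their own rule (Corollary 4.2).

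Several earlier constructions are related. Megiddo and Shub [11] showed that affine-scaling trajectories started near the boundary can imitate simplex paths. We borrow the idea of steering an IPM by redundant constraints from Deza et al. [5], who bend the central path with exponentially many of them. Allamigeon et al. [1] obtain exponential iteration counts using exponentially long coefficients. Our examples have polynomial size, and they act on the working set rather than on the central path. Allamigeon et al. [2] gave an unreduced IPM that is no worse than the shadow vertex simplex method, up to polynomial factors. Theorem 4.1 is a comparison in the opposite direction. Disser and Mosis [6] prove a result in the same spirit for Wolfe's minimum-norm-point method.

Chapter 2 defines the methods. Chapter 3 constructs the LP and analyzes a single iteration. The lower bounds are proved in Chapter 4, and Chapter 5 discusses what remains open.

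# Chapter 2. Background

This chapter states our assumptions, the admissible iterations, and the notation for monotone paths.

## 2.1 The Dual LP

We work with
$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has columns $a_j$ with $\|a_j\|_2=1$. The feasible region is a full-dimensional polytope. We call the LP *regular* if the following hold.

**Assumptions:**

(A1) Every $m\times k$ submatrix of $A$ has rank $m$.

(A2) The active columns at each feasible point are linearly independent.

(A3) The objective is not constant on any edge.

These imply the nondegeneracy and uniqueness hypotheses of [12, Section 3.4].

A feasible point is *$\delta$-optimal* if its objective value is within $\delta$ of the maximum. It is *remote* if its optimality gap is at least $1/n$ times the range of the objective over the feasible region.

The analytic center $y^c$ is remote. Indeed, $\sum_j s_j(y)/s_j(y^c)=n$ for all $y$. Hence $y^c+(y^c-y)/(n-1)$ is feasible whenever $y$ is, and we apply this with $y$ a minimizer of the objective.

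## 2.2 Reduced Iterations

Fix integers $k$ and $R\ge2$.

### 2.2.1 The Direction

At a strictly feasible $y$, a method chooses a set $Q$ with $|Q|=k$, multipliers $x_Q>0$, a centering target $\nu\ge0$, a corrector weight $\gamma\in[0,1]$, and a step length $\alpha>0$. Capital letters denote the associated diagonal matrices, and $e$ is the vector of ones. With $D_Q^2=S_Q^{-1}X_Q$, the method computes
$$
\begin{aligned}
\Delta y^a&=(A_QD_Q^2A_Q^T)^{-1}b,\qquad \Delta s^a=-A^T\Delta y^a,\qquad \Delta x_Q^a=-x_Q-D_Q^2\Delta s_Q^a,\\
\Delta y&=\Delta y^a-(A_QD_Q^2A_Q^T)^{-1}A_QS_Q^{-1}(\nu e-\gamma\,\Delta X_Q^a\Delta S_Q^ae),\qquad \Delta s=-A^T\Delta y .
\end{aligned}
$$
The new point $y^+=y+\alpha\Delta y$ must be strictly feasible.

For $j\in Q$, put
$$w_j=\frac{x_j}{s_j},\qquad t_j=\frac{\nu}{x_j}+\gamma\Big(\Delta s_j^a+\frac{(\Delta s_j^a)^2}{s_j}\Big). \tag{2.1}$$
Then $A_QD_Q^2A_Q^T\Delta y=b-A_QD_Q^2t$. Equivalently, $\Delta y$ minimizes
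$$\tfrac12\sum_{j\in Q}w_j(\Delta s_j-t_j)^2-b^T\Delta y. \tag{2.2}$$
The predictor $\Delta y^a$ minimizes (2.2) with $t=0$.

### 2.2.2 Selection of $Q$

We consider an exact rule and an approximate rule. The first is a special case of the second.

(S1) $s_j\le s_i$ for all $j\in Q$ and $i\notin Q$.

(S2) $s_j\le Rs_i$ for all $j\in Q$ and $i\notin Q$.

### 2.2.3 Update Strategy

A *run* is a sequence of iterations, each having at least one of the following types. Here $\mu_Q=x_Q^Ts_Q/k$.

(T1) *Affine:* $\nu=\gamma=0$ and $s_Q^+\le Rs_Q$. The multipliers are arbitrary.

(T2) *Centered:* $x_is_i\le Rx_js_j$ for $i,j\in Q$, and $s_Q^+\le Rs_Q$.

(T3) *Clipped:* $1/R\le x_j\le R$ for $j\in Q$, $\nu\le\mu_Q$, and $\alpha\le1$.

The choices may depend on the entire LP and on the past. Multipliers at different iterations need not be related. The number $R$ may be very large, but it is fixed before our LP is constructed.

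With $k=n$, the class contains a polynomial method. The choice $x_j=\nu/s_j$, $\gamma=0$ gives the Newton step of the dual logarithmic barrier method. Suppose the objective has range at most 2. Started at the analytic center, the short-step version of that method reaches a $\delta$-optimal point in $O(\sqrt n\log(n/\delta))$ steps, each with $\|S^{-1}\Delta s\|<1$ [14, Chapter 6]. These steps have type (T2) with $R=2$.

## 2.3 Monotone Paths

Let $P_0$ be a rational simple polytope of dimension $d\ge2$ with $N$ facets. It comes with a rational linear objective that is not constant on any edge. Its minimizer is the *source* and its maximizer is the *sink*. We write $\ell(P_0)$ for the least number of edges in a path from source to sink along which the objective increases.

Let $L$ bound the bit length of each entry of the data. We use the standard size estimates for vertices, inverses, Farkas certificates and Hoffman constants [15, Chapter 10].

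# Chapter 3. An LP That Imitates a Polytope

Throughout this chapter, $m=d+1$, $k>m$, and $n\ge N+k$. We write $y=(u,z)\in\mathbb R^d\times\mathbb R$ and take $b$ to be the coordinate vector $e_d$. The objective value $h=u_d$ is the *height*. A rational number is *short* if it has $m^{O(1)}(L+\log n)$ bits.

## 3.1 Overview

We thicken a copy of $P_0$ to a thin slab. The two sides of the slab, together with some redundant *decoys*, are near every feasible point. Away from the vertices they occupy all but $d-1$ places in $Q$, and the other $d-1$ constraints determine a line.

The decoys are slightly tilted. This makes the reduced matrix nonsingular, but only barely so along that line. The sign of the tilt prevents the centering and corrector terms from cancelling the motion along the line. Finally, $d-1$ *guides* keep the height almost constant until the iterates have reached an edge.

## 3.2 The Construction

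We first put the polytope in a convenient position.

**Lemma 3.1:** *There are unit vectors $a_j=(g_j,\zeta_j)\in\mathbb R^d\times\mathbb R$ and numbers $0\le c_j\le2$, $j=1,\dots,n-k$, all with short entries, such that $P=\{u: g_j^Tu\le c_j\ \forall j\}$ has these properties.*

*(i) The first $N$ inequalities define the facets of $P$, and the others are nowhere active. The polytope $P$ is combinatorially equivalent to $P_0$, and height preserves all strict objective comparisons between vertices.*

*(ii) The source is $0$, the sink has height $1$, all other vertices have height above $1-1/(4n)$, and $\|u\|\le3/2$ on $P$.*

*(iii) Any $m$ of the vectors $a_1,\dots,a_{n-k},e_d,e_m$ are linearly independent.*

*Proof.* Move the source to $0$ and change coordinates so that the objective is $u_d$. For $\rho>0$, the projective map $u\mapsto u/(u_d+\rho)$ preserves the faces of $P_0$ and the order of heights. A sufficiently small short $\rho$ puts all vertices except the source at heights in $(1-1/(8n),1)$. Shrink the other coordinates until their norm is at most $1/2$.

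Replace each unit facet normal, with a zero appended, by a nearby rational unit vector of $\mathbb R^m$, and round its right-hand side. Since the polytope is simple, a short precision preserves its faces and its strict height comparisons. A translation and a dilation close to the identity now give (ii) without changing the normals. Add the remaining inequalities with $c_j=2$.

To obtain (iii), choose the vectors one at a time. Each must avoid at most $(n+2)^m$ hyperplanes. In stereographic coordinates on the sphere, each hyperplane is the zero set of a nonzero polynomial of degree at most two. Any grid with more than $2(n+2)^m$ points per side therefore contains an acceptable point. Such a grid, with short entries, fits in the allowed neighborhood. ∎

We call the constraints $a_j^Ty\le c_j$ of Lemma 3.1 *walls*. Fix the following short constants, none of which depends on $R$.

- Choose $0<\delta\le1/(24n)$ so that distinct vertex heights of $P$ differ by more than $4\delta$.
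- Choose $0<\kappa\le1$ with the following property. Suppose $c_j-g_j^Tu\ge-\kappa$ for all walls, and $c_j-g_j^Tu\le\kappa$ for $j\in J$. Then the face of $P$ on which the walls in $J$ are active is nonempty and lies within distance $\delta$ of $u$. Farkas' lemma and Hoffman's bound provide such a $\kappa$.
- Let $M\ge1$ bound the 2-norm of the inverse of every matrix formed by $d$ wall columns and $\pm e_m$.
- Let $V$ be the number of vertices of $P$.

Now set
$$\theta=\frac{\kappa}{8R},\qquad \Lambda=8k^2R^4,\qquad K=30kM^3R^5\Lambda^2,\qquad \varepsilon=\frac{\theta\delta}{K+V}. \tag{3.1}$$
Choose positive rationals $\eta,\zeta$ with
$$\eta^2+\zeta^2=1,\qquad \eta\le\frac{\varepsilon^2}{16kR^3}. \tag{3.2}$$
As in Lemma 3.1, choose $d-1$ further rational unit vectors $(g_j,\zeta_j)$ with $\|g_j+\theta e_d\|\le\theta\delta/2$, so that (iii) remains true when they are added to the list. These are the columns of the guides.

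The LP, denoted $\mathrm{LP}(P_0,k,n,R)$, maximizes $h$ subject to the constraints in Table 3.1. All choices can be made with $m^{O(1)}(L+\log(nR))$ bits per entry.

| Constraint | Number | Slack |
|---|---|---|
| wall | $n-k$ | $c_j-g_j^Tu-\zeta_jz$ |
| guide | $d-1$ | $\theta-g_j^Tu-\zeta_jz$ |
| floor | $1$ | $\varepsilon+z$ |
| ceiling | $1$ | $\varepsilon-z$ |
| decoy | $q=k-m$ | $\Lambda\varepsilon+\eta h+\zeta z$ |

Table 3.1: The $n$ constraints.

Walls and guides are *outer* constraints. The other $k-d+1$ constraints are *inner*. A wall is *close* at $y$ if its slack is at most $\kappa/2$.

**Lemma 3.2:** *The LP is regular, and every feasible $y$ has the following properties.*

*(i) The close walls define a nonempty face $F(y)$ of $P$ within distance $\delta$ of $u$. At most $d$ walls are close, and $-\delta\le h\le1+\delta$.*

*(ii) All slacks are at most $4$. The decoy slack lies in $[\Lambda\varepsilon/2,\,2\Lambda\varepsilon]$. Each guide satisfies*
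$$|s_j-\theta(1+h)|\le2\theta\delta,\qquad\text{and hence}\qquad \theta/2<s_j<3\theta. \tag{3.3}$$

*(iii) If $y$ is $\delta$-optimal, then $h\ge1-\delta$. If $y$ is remote, then $h\le1-1/n+\delta$.*

*Proof.* Suppose only that $y$ satisfies the walls, the floor and the ceiling. Then $|z|\le\varepsilon\le\kappa/2$. Part (i) follows from the choice of $\kappa$ and the simplicity of $P$. In particular $\|y\|\le2$, and (ii) follows from Table 3.1 because $\varepsilon\le\theta\delta$ and $|\eta h|\le\varepsilon$.

Thus guides and decoys are never active. The set $P\times\{0\}$ is feasible, and its relative interior is strictly feasible. The optimal value lies in $[1,1+\delta]$ and the objective has range at least 1. This proves (iii).

The active constraints at a feasible point are at most $d$ walls and at most one side of the slab. Hence (A2) and (A3) follow from Lemma 3.1(iii).

For (A1), note that any $k$ constraints include at least $d-1$ outer ones. If they include $d+1$, those are independent. If they include exactly $d$, they also include a column $\pm e_m$. If they include exactly $d-1$, they include all inner columns, whose span contains $e_d$ and $e_m$. The rank is $m$ in each case. ∎

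## 3.3 Analysis of One Iteration

The next two lemmas treat the two possible compositions of $Q$. In both, the iteration satisfies (S2) and has one of the types (T1)–(T3).

**Lemma 3.3:** *Suppose the set $I$ of outer constraints in $Q$ has exactly $d-1$ elements. Then $h^+>h$, and $s_j\le s_j^+\le s_j+\varepsilon$ for $j\in I$.*

*Proof.* All inner constraints belong to $Q$. Use subscripts $f$ and $c$ for the floor and ceiling, and put $W=w_f+w_c$. Let $s_o$ be the common decoy slack and $\bar x$ the mean decoy multiplier. Since $s_f\le2\varepsilon$, Lemma 3.2 gives
$$s_o\ge2k^2R^4s_f,\qquad s_o\ge\varepsilon. \tag{3.4}$$

Let $\omega=\eta\Delta h+\zeta\Delta z$ be the decoy component of $\Delta s$. The columns in $I$, together with $e_d$ and $e_m$, are independent. Therefore $(\Delta s_I,\omega,\Delta z)$ are coordinates for $\Delta y$. Since $b^T\Delta y=(\omega-\zeta\Delta z)/\eta$, the function (2.2) is separable in these coordinates.

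For the predictor, minimization gives
$$\Delta s_I^a=0,\qquad \omega^a=\frac{s_o}{\eta q\bar x},\qquad \Delta z^a=-\frac{\zeta}{\eta W}.$$
Substituting in (2.1) and minimizing again, we obtain
$$
\begin{aligned}
\Delta s_j&=\nu/x_j\qquad(j\in I),\\
\omega&=(1+\gamma)\omega^a+\frac{\nu}{\bar x}+\frac{\gamma s_o}{(\eta q\bar x)^2},\\
\Delta z&=(1+\gamma)\Delta z^a+\frac{w_f}{W}\Big(\frac{\nu}{x_f}+\frac{\gamma(\Delta z^a)^2}{s_f}\Big)-\frac{w_c}{W}\Big(\frac{\nu}{x_c}+\frac{\gamma(\Delta z^a)^2}{s_c}\Big).
\end{aligned}
$$
We have $-s_f/(\eta x_f)\le\Delta z^a<0$. Dropping the nonpositive terms and using $0<\zeta\le1$ gives $\zeta\Delta z\le\nu/x_f+\gamma s_f/(\eta x_f)^2$. Therefore
$$\eta\Delta h\ \ge\ \omega^a+\nu\Big(\frac1{\bar x}-\frac1{x_f}\Big)+\frac{\gamma}{\eta^2}\Big(\frac{s_o}{q^2\bar x^2}-\frac{s_f}{x_f^2}\Big). \tag{3.5}$$

We claim that
$$\Delta h>0,\qquad 0\le\Delta s_j\le\frac{8R\eta}{\varepsilon}\,\Delta h\quad(j\in I). \tag{3.6}$$

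*Case (T1).* Here $\Delta s_I=0$ and $\eta\Delta h\ge\omega^a>0$.

*Case (T2).* Averaging over the decoys gives $x_js_j\ge\bar xs_o/R$ for every $j\in Q$. Taking $j=f$ and using (3.4), we find $x_f\ge2q\bar x$. The last term of (3.5) is then nonnegative, and $\eta\Delta h>\nu/(2\bar x)$. For $j\in I$,
$$\frac{\nu}{x_j}\le\frac{Rs_j}{s_o}\cdot\frac{\nu}{\bar x}\le\frac{4R}{\varepsilon}\cdot2\eta\Delta h .$$

*Case (T3).* Now $x_f\ge\bar x/R^2$, so the last term of (3.5) is nonnegative by (3.4). Since $\nu\le\mu_Q\le4R$, we have $\nu/x_j\le4R^2$ for all $j\in Q$. By (3.2), $\omega^a\ge\varepsilon/(\eta kR)\ge8R^2$. Thus $\eta\Delta h\ge4R^2\ge\Delta s_j$ for $j\in I$.

This proves (3.6). Feasibility gives $\alpha\Delta h\le2$, so $0\le\alpha\Delta s_j\le16R\eta/\varepsilon\le\varepsilon$. ∎

**Lemma 3.4:** *Suppose $Q$ contains at least $d$ outer constraints. Then these are exactly $d$ walls, and their slacks are at most $K\varepsilon$ both before and after the step.*

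*Proof.* Some inner constraint is omitted. By (S2), every slack in $Q$ is at most
$$\bar s=2R\Lambda\varepsilon\le K\varepsilon\le\theta\delta.$$
By Lemma 3.2, the outer members of $Q$ are close walls, and there are exactly $d$ of them. For types (T1) and (T2), their new slacks are at most $R\bar s\le K\varepsilon$.

Consider type (T3). Only one inner constraint is omitted, so $Q$ contains a side of the slab. Let $B$ consist of the $d$ walls and such a side, taking the nearer side if both are in $Q$. Then $\|A_B^{-1}\|\le M$, and every constraint in $Q\setminus B$ has slack at least $\varepsilon$. Hence
$$1/w_j\le R\bar s\quad(j\in Q),\qquad w_j\le R/\varepsilon\quad(j\in Q\setminus B). \tag{3.7}$$

We first bound the predictor. Let $\lambda=A_B^{-1}b$ and $E=\sum_{j\in Q}w_j(\Delta s_j^a)^2$. By the Cauchy–Schwarz inequality,
$$E=b^T\Delta y^a=-\lambda^T\Delta s_B^a\le(M^2R\bar s\,E)^{1/2},$$
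so $E\le M^2R\bar s$. For $j\in Q$, it follows that
$$(\Delta s_j^a)^2/s_j\le M^2R^2\bar s,\qquad|\Delta s_j^a|\le MR\bar s.$$
Also $\nu/x_j\le R^2\bar s$. Thus $|t_j|\le U:=3M^2R^2\bar s$.

Next, $\Delta y-\Delta y^a$ minimizes $\sum_{j\in Q}w_j(-a_j^Tv-t_j)^2$ over $v$. Compare it with the vector $v$ defined by $-A_B^Tv=t_B$, whose norm is at most $M\sqrt m\,U$. By (3.7), the minimum is at most $k(R/\varepsilon)(2M\sqrt m\,U)^2$. Using (3.7) again,
$$(\Delta s_j-\Delta s_j^a-t_j)^2\le8kmM^2R^3\Lambda U^2\le(3kMR^2\Lambda U)^2\qquad(j\in Q).$$
Since $\alpha\le1$, we conclude that
$$s_j^+\le\bar s+MR\bar s+U+3kMR^2\Lambda U\le5kMR^2\Lambda U=K\varepsilon .$$
∎

## 3.4 Summary

Every iteration of a run satisfying (S2) is of one of three kinds.

- **Vertex step.** The set $Q$ contains $d$ walls. They are close before and after the step, so $F(y)$ and $F(y^+)$ are the same vertex.
- **Edge step.** The outer members of $Q$ are $d-1$ walls. A guide is omitted, so their slacks are at most $3R\theta$ before the step and at most $3R\theta+\varepsilon\le\kappa/2$ after it. Thus $F(y)$ and $F(y^+)$ lie in a common edge, and $h^+>h$.
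- **Guide step.** The set $Q$ has $d-1$ outer members, including a guide. Lemma 3.3 and (3.3) give $0<h^+-h\le5\delta$.

# Chapter 4. Lower Bounds on the Number of Iterations

We treat the exact rule, then the approximate rule, and finally the algorithms of [12].

## 4.1 The Smallest-Slack Rule

**Theorem 4.1** *Let $P_0$ be as in Section 2.3, and let $m=d+1$, $k>m$, $n\ge N+k$ and $R\ge2$. On $\mathrm{LP}(P_0,k,n,R)$, every run that satisfies (S1) and starts at a remote point needs at least $\ell(P_0)$ iterations to reach a $\delta$-optimal point.*

*Proof.* Let the run be $y^0,\dots,y^T$, with heights $h^t$. Since $\ell(P_0)<V$, we may assume $T<V$.

We first show that guide steps occur only near the initial height. Let $\phi(y)$ be the $(d-1)$st smallest outer slack. There are $d-1$ guides, so (3.3) gives $\phi(y^0)\le\theta(1+h^0+2\delta)$.

In an edge or guide step, (S1) selects the $d-1$ smallest outer slacks. By Lemma 3.3, $\phi$ then grows by at most $\varepsilon$. After a vertex step, $\phi\le K\varepsilon\le\theta\delta$. Since $V\varepsilon\le\theta\delta$,
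$$\phi(y^t)\le\theta(1+h^0+3\delta)\qquad(0\le t\le T).$$
If step $t$ is a guide step, some guide has slack at most $\phi(y^t)$. By (3.3), $h^t\le h^0+5\delta$, and therefore $h^{t+1}\le h^0+10\delta$.

Let $y^{t_0}$ be the point produced by the last guide step, with $t_0=0$ if there is none. Lemma 3.2(iii) gives
$$h^{t_0}+\delta\le1-\frac1n+12\delta\le1-\frac1{2n}. \tag{4.1}$$
In particular, $t_0<T$.

We now extract a path. For $t_0\le t\le T$, the face $F^t=F(y^t)$ is an edge or a vertex, and consecutive faces lie in a common edge. By (4.1) and Lemma 3.1(ii), $F^{t_0}$ contains the source. The face $F^T$ contains a point of height at least $1-2\delta$, so it contains the sink. Define $F^{t_0-1}$ to be the source and $F^{T+1}$ to be the sink.

Consider successive indices $t<t'$ at which the face is a vertex, and suppose these vertices $v$ and $v'$ differ. Any faces strictly between them in the sequence are one and the same edge. Hence $v$ and $v'$ are adjacent.

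If $v$ is the source or $v'$ is the sink, this edge ascends. Otherwise $t_0\le t<t'\le T$, and all steps from $t$ to $t'$ are edge steps. Then
$$h(v')\ge h^{t'}-\delta>h^t-\delta\ge h(v)-2\delta.$$
Adjacent vertices differ in height by more than $4\delta$, so again $h(v')>h(v)$.

We have obtained a monotone path from source to sink. Each of its edges corresponds to an interval $[t,t']$, and these intervals share no steps. Each interval also contains a step of the run. Indeed, if $F^{t_0}$ is a vertex it is the source, and if $F^T$ is a vertex it is the sink. Thus neither $[t_0-1,t_0]$ nor $[T,T+1]$ produces an edge. It follows that $T\ge\ell(P_0)$. ∎

The following consequence applies, for example, to $k=3m$ and to $k=\lfloor n/2\rfloor$.

**Corollary 4.1** *Fix $\beta>0$. For $m\ge3$ and $n\ge6m$, let $k=k(m,n)$ and $R=R(m,n)$ satisfy $m<k\le n-n^\beta$ and $\log R\le n^{O(1)}$. Suppose every rational regular LP of these dimensions has a run satisfying (S1) that goes from the analytic center to a $\delta$-optimal point in a number of iterations polynomial in the encoding length and $\log(1/\delta)$. Then $\ell(P_0)$ is bounded by a polynomial in $N$ and $L$. So is the graph diameter of every rational simple polytope.*

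*Proof.* Apply Theorem 4.1 with $n=\max\{6m,\lceil N^{1/\beta}\rceil\}$. The encoding length of the LP and $\log(1/\delta)$ are polynomial in $N$ and $L$. This proves the first claim.

For the second we use a standard projective argument. Given distinct vertices $v$ and $v'$, let $f$ and $f'$ be the sums of the slacks of the facets through $v$ and $v'$, respectively. Then $f+f'>0$ on the polytope, so $u\mapsto(u-v)/(f(u)+f'(u))$ preserves its graph. On the image, $f/(f+f')$ is a linear function with unique minimum at the image of $v$ and unique maximum at the image of $v'$. A perturbation of polynomial bit length makes it nonconstant on every edge. The first claim now bounds the distance from $v$ to $v'$. ∎

Conversely, a lower bound valid for all runs and all remote starts cannot exceed the monotone distance of the feasible region by more than a polynomial factor.

**Proposition 4.1** *Consider a regular LP with $L$-bit entries and feasible region $G$. Let $k\ge m$ and $0<\delta<1$. Some run of type (T1), satisfying (S1) with $R=2$, goes from a remote point to a $\delta$-optimal point in at most $\ell(G)\,m^{O(1)}(L+\log(n/\delta))$ iterations.*

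*Proof.* By (A2) and (A3), there is a $\rho>0$ with $m^{O(1)}(L+\log(n/\delta))$ bits and the following properties. The polytope $G_\rho=\{y:s\ge\rho e\}$ has the same oriented graph as $G$. Its source is remote and its sink is $\delta/2$-optimal. At most $m$ slacks are below $2\rho$ at any point of $G$.

Take a shortest monotone path in $G_\rho$, and let $s_{\max}$ be the largest slack attained on $G$. Parametrize each edge by $[0,1]$ and subdivide it at the points $(3/2)^i\rho/(2s_{\max})$, $i\ge0$. This gives $O(1+\log(s_{\max}/\rho))$ pieces per edge. Along each piece, every slack grows by a factor of at most $3/2$.

Near an edge, its $m-1$ defining constraints have slack below $2\rho$ and hence belong to $Q$. Let their multipliers tend to infinity while the others equal 1. By (A1) and (2.2), $\Delta y^a$ tends to a positive multiple of the ascending edge direction. Thus each piece can be traversed in one iteration with arbitrarily small error. Sufficiently small errors preserve strict feasibility, the growth bound 2, and final $\delta$-optimality. ∎

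## 4.2 Approximate Rules

**Theorem 4.2** *Let $m\ge3$, $m<k<n-m$ and $R\ge2$. There are a regular LP and an accuracy $\delta$ such that every run satisfying (S2) needs more than $(n-k-m)/2$ iterations to go from a remote point to a $\delta$-optimal point. The entries have $m^{O(1)}\log(nR)$ bits. The accuracy is independent of $R$, and $\log(1/\delta)\le m^{O(1)}\log n$.*

*Proof.* Put $N'=n-k-m+2\ge3$, and consider the points
$$p_i=\big((-1)^i\,i(N'-1-i),\ i\big),\qquad 0\le i<N'.$$
They lie on the boundary of a strictly convex lens, so they are the vertices of a polygon. The indices of adjacent vertices differ by at most 2.

Let $P_0$ be the product of this polygon with the simplex $\{v\in\mathbb R^{d-2}:v\ge0,\ \sum_jv_j\le1\}$, which is a point when $d=2$. As objective, take the second polygon coordinate plus $\sum_jjv_j/(2d)$. The polytope is simple and has at most $n-k$ facets. Its vertices have distinct objective values, and $L=O(\log n)$. We use $\mathrm{LP}(P_0,k,n,R)$.

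Let group $i$ consist of the vertices over $p_i$. The groups are ordered by height, and every edge joins groups whose indices differ by at most 2. For $1\le i\le\lfloor N'/2\rfloor$, let $l_i$ be the lowest height in group $2i-1$, minus $2\delta$. By Lemmas 3.1(ii) and 3.2(iii), the run starts below all these levels and ends above them.

No step crosses two levels upward. The levels are more than $8\delta$ apart, which excludes a guide step. In an edge or vertex step, the $u$-components of both points lie within $\delta$ of one edge of $P$. If such a step crossed $l_i$ and $l_{i+1}$, that edge would join a group of index at most $2i-2$ to a group of index at least $2i+1$. This is impossible.

The run therefore has at least $\lfloor N'/2\rfloor>(n-k-m)/2$ iterations. ∎

For fixed $m$, the unreduced barrier method of Section 2.2.3 reaches the same accuracy from the analytic center in $O(\sqrt n\log n)$ iterations.

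## 4.3 The redPDAS and redMPC Algorithms

We use the following features of the dual-feasible algorithms in [12, Sections 3.4 and 4.4], with step lengths capped at one as in [16], [17].

Their directions are those of Section 2.2.1, with $\nu=\gamma=0$ for redPDAS and $\nu\le\mu_Q$ for redMPC. Let $\tilde x=x_Q+\Delta x_Q^a$, let $\tilde x_-$ be its negative part, and put
$$\chi=\|\Delta y^a\|^p+\|\tilde x_-\|^p$$
for a fixed $p\ge2$. The algorithms have fixed parameters $\underline x,x_{\max}>0$. In redPDAS, every new multiplier lies between $\min\{\chi,\underline x,x_{\max}\}$ and $x_{\max}$. In redMPC this holds for $j\in Q$, while
$$x_j^+=\min\{\mu_Q^+/s_j^+,\ x_{\max}\}\quad(j\notin Q),\qquad \mu_Q^+=(x_Q^+)^Ts_Q^+/k .$$

The *threshold rule* of [12, Section 2.2.3] selects the ratios $x_j/s_j$ that exceed $C$ times the largest ratio, where $0<C<1$. It then enlarges or truncates this set, in order of the ratios, to a size between $3m$ and a chosen upper bound.

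**Corollary 4.2** *Fix the parameters of either dual-feasible algorithm and a number $x_{\min}>0$. Let $m\ge3$ and $m<k<n-m$. For a suitable $R$ with $\log R\le m^{O(1)}\log n$, the following holds on the LP of Theorem 4.2. From any strictly feasible remote $y^0$, and any $x^0$ with entries in $[x_{\min},x_{\max}]$, reaching a $\delta$-optimal point takes*

*(i) more than $(n-k-m)/2$ iterations, if $Q$ consists of the $k$ smallest slacks or the $k$ largest ratios;*

*(ii) more than $(n-4m)/2$ iterations under the threshold rule, whatever its upper bound, if the LP is built with $k=3m$.*

*Proof.* Take $C=1$ in case (i), and set
$$\xi=\min\Big\{1,\ \underline x,\ x_{\min},\ x_{\max},\ \Big(\frac{\delta}{k(x_{\max}+4)}\Big)^p\Big\},\qquad R=\Big\lceil\frac{k(1+x_{\max})}{C\xi}\Big\rceil .$$
This definition is not circular, because $\delta$ does not depend on $R$. We show by induction that the following statement holds until a $\delta$-optimal point is reached.

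(∗) We have $x\le x_{\max}e$, and at least $k$ multipliers are at least $\xi$. If $x_i<\xi$, then $x_is_i\ge x_js_j/k$ for all $j$.

The statement holds initially. Assume it holds at a point that is not $\delta$-optimal. We first observe that
$$x_j/s_j\ge Cx_i/s_i\quad\Longrightarrow\quad s_j\le Rs_i. \tag{4.2}$$
Indeed, the hypothesis says that $s_j/s_i\le x_j/(Cx_i)$. If $x_i\ge\xi$, this is at most $R$. Otherwise (∗) gives $x_j/x_i\le ks_i/s_j$, and so $(s_j/s_i)^2\le k/C$.

Under the threshold rule, apply (4.2) with $i$ the nearer side of the slab. Every constraint that passes the threshold has slack at most $R\varepsilon$. By Lemma 3.2, only the floor, the ceiling and at most $d$ walls can do so. The rule therefore returns the $3m=k$ largest ratios. In all cases, then, $|Q|=k$ and (S2) holds.

Next suppose $j\in Q$ and $x_j<\xi$. By (∗), some $i\notin Q$ has $x_i\ge\xi$, and $x_js_j\ge x_is_i/k$. Combining this with $s_j\le s_i$, or with $x_j/s_j\ge x_i/s_i$, gives $x_j\ge\xi/k\ge1/R$. The iteration therefore has type (T3).

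It remains to verify (∗) at the next point. We have $A_Q\tilde x=b$ and $\tilde x_js_j=-x_j\Delta s_j^a$. If $(y^*,s^*)$ is optimal, then
$$\delta<b^T(y^*-y)=\sum_{j\in Q}\tilde x_j(s_j-s_j^*)\le kx_{\max}\|\Delta y^a\|+4k\|\tilde x_-\| .$$
Hence $\chi\ge\xi$, and $x_j^+\ge\xi$ for $j\in Q$. A multiplier $x_i^+<\xi$ can occur only in redMPC, with $i\notin Q$. In that case $x_i^+s_i^+=\mu_Q^+$, while every product $x_j^+s_j^+$ is at most $k\mu_Q^+$. This proves (∗), and Theorem 4.2 applies. ∎

# Chapter 5. Conclusions and Further Study

We have shown that the choice of working set alone can make a dual-feasible IPM trace a simplex path. Within the class of Section 2.2, with the smallest-slack rule and $m<k\le n-n^\beta$, polynomial complexity cannot be established without also establishing a weakly polynomial Hirsch bound.

Theorem 4.2 gives a worst-case answer, for these methods, to the question in [12] about $k/n$. For fixed $m$, reduced and unreduced iterations both cost $\Theta(n)$ operations, since both update every slack. On our examples the reduced methods are therefore slower than the unreduced barrier method unless $n-k=O(\sqrt n\log n)$. No fixed ratio $k/n<1$ avoids this.

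We have not proved an unconditional superpolynomial lower bound, and Proposition 4.1 shows what one of the same form would require. Theorem 4.1 uses exact ranking of the slacks, so for the ratio rule we have only the linear bound. Our examples contain redundant constraints, and they do not contradict the good performance observed on random problems.

Several methods lie outside the class. They include those that enlarge $Q$ after a blocked step, such as the infeasible algorithms of [12]. They also include redPC, regularized methods, and methods that use the neglected constraints in the right-hand side of the normal equations. It would be useful to know which of these devices is the least expensive way to guarantee polynomial complexity.
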